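\documentclass[pra,onecolumn,notitlepage,nofootinbib]{revtex4-1}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,braket,hyperref}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{method}{Algorithm}
\newcommand{\xbf}{\mathbf{x}}
\newcommand{\bbf}{\mathbf{b}}
\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\Fbb}{\mathbb{F}}
\newcommand{\Ebb}{\mathbb{E}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\out}{\mathrm{out}}

\begin{document}
\title{Gradient Descent on Well-Conditioned Convex Quartics Is P-Complete,\\ with Consequences for Oracle-Free Quantum Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Gradient descent in $n$ variables stores $n$ numbers, and its quantum versions aim to use only $\Ocal(\log n)$ qubits. Nghiem (2024) proposed to obtain this saving from a classical list of monomials, with no oracle, at a circuit depth exponential in the number of iterations. For convex quadratics of polynomial condition number, logarithmic space and polynomial time are known to suffice. Here we prove that the next case, convex quartics of polynomial condition number, is $\mathsf P$-complete under $\mathsf{NC}$ reductions, even when the quartic part is a sum of fourth powers of variables. Hence, unless $\mathsf P=\mathsf{NC}$, no quantum algorithm with $\Ocal(\log n)$ qubits and classical work bits can reproduce polynomially many gradient steps on such functions. The proof also shows that for every fixed rational $p\in(1,\infty)$ other than $2$, polynomially conditioned $\ell_p$ regression is $\mathsf P$-hard to approximate within a factor $n^{c}$, for some $c=c(p)>0$. The main tool is a way to fingerprint an arbitrary polynomial-size computation that reuses $\Ocal(\log n)$ random bits and whose errors are small in $\ell_p$ norm.
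\end{abstract}
\maketitle

\section{Introduction}

A register of $\log n$ qubits has $n$ amplitudes, and many quantum algorithms use it to hold a vector that a classical computer would have to write out. The linear system algorithm \cite{hhl} and the quantum singular value transformation \cite{qsvt} are the standard examples. Their savings in time usually depend on coherent oracle access to the data. Savings in memory need not. Ta-Shma \cite{tashma} showed that a well-conditioned matrix, given as an ordinary classical table, can be inverted in polynomial time with $\Ocal(\log n)$ qubits. This problem is complete for quantum logarithmic space \cite{fl,fr}, and no classical algorithm with so little memory is known.

Inverting a positive definite matrix amounts to minimizing a convex quadratic, so it is natural to try polynomials of higher degree. Rebentrost et al.\ \cite{rebentrost} gave a quantum gradient descent algorithm for homogeneous polynomials specified by an oracle. Nghiem \cite{nghiem} replaced the oracle by a classical description of the polynomial and reported a logarithmic number of qubits; see also \cite{nghiem26}. In Refs.~\cite{rebentrost,nghiem} the running time grows exponentially with the number of iterations. This leaves open whether the method can be run to convergence in small space. Well-conditioned convex objectives are the most favorable case, since there gradient descent is a contraction and does not amplify errors.

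In this work we show that degree four is already as hard as any problem in polynomial time. From a Boolean circuit we construct a convex quartic, of polynomial size and polynomial condition number, such that polynomially many gradient steps reveal the output of the circuit (Theorem~\ref{thm:gd}). A quantum algorithm that reproduces these steps in logarithmic space, counting its classical memory, would give $\mathsf P=\mathsf{NC}$. An algorithm with space $n^{o(1)}$ would put all of $\mathsf P$ in subpolynomial space (Corollary~\ref{cor:quantum}). A polynomial of degree at most three that is convex on $\Rbb^n$ is quadratic, so no degree lies between Ta-Shma's case and ours.

The result comes from a statement about regression (Theorem~\ref{thm:lp}). For every fixed rational $p\in(1,\infty)$ with $p\neq2$, it is $\mathsf P$-hard to approximate $\min_y\|Ay-\bbf\|_p$ within a small power of the dimension, even for polynomially conditioned $A$. We know of no published hardness result of this kind for well-conditioned $\ell_p$ regression or for well-conditioned convex polynomials of fixed degree.

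Section~\ref{sec:review} states the problem and reviews earlier work. Section~\ref{sec:main} gives the construction and proves the two theorems. Section~\ref{sec:discussion} draws the consequences for quantum algorithms, and Section~\ref{sec:conclusion} concludes. Three standard tools are collected in Appendix~\ref{sec:prelim}.

\section{Review of the Problem and Previous Work}
\label{sec:review}

We use the domain $\mathcal D=[-1/2,1/2]^n$ of Ref.~\cite{nghiem}. A polynomial $f$ is given as a list of monomials with rational coefficients of $\Ocal(\log n)$ bits. We call $f$ \emph{well conditioned} if it is convex on $\Rbb^n$, its minimizer satisfies $\|\xbf^*\|\le1/8$, and
\begin{align}
|f|\le\tfrac12,\qquad \mu I\preceq\nabla^2f\preceq I\quad\text{on }\mathcal D,\qquad \mu\ge n^{-\Ocal(1)} .
\end{align}
Norms without a subscript are Euclidean. Gradient descent is the iteration $\xbf_{t+1}=\xbf_t-\eta\nabla f(\xbf_t)$. Let $\|\xbf_0\|\le1/4$ and $0<\eta\le1$. We have $\xbf_{t+1}-\xbf^*=(I-\eta H_t)(\xbf_t-\xbf^*)$, where $H_t$ is the average Hessian on the segment from $\xbf^*$ to $\xbf_t$. By induction,
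\begin{align}
\|\xbf_t-\xbf^*\|\le\tfrac38(1-\eta\mu)^t,\qquad \|\xbf_t\|\le\tfrac12 .
\label{eq:contract}
\end{align}
In particular, for fixed degree the minimizer can be approximated in classical polynomial time.

The algorithm of Ref.~\cite{nghiem} keeps a block encoding of $\mathrm{diag}(\xbf_t)$. For $K$ monomials of degree at most $d$, each in at most $v$ variables, its stated depth after $T$ steps is $\Ocal\big(\log(n)(K^2dv^2\log\frac1\epsilon)^T\big)$. On the classical side, Bullins \cite{bullins} minimizes structured convex quartics with about $n^{1/5}$ linear system solves. Adil et al.\ \cite{adil} solve $\ell_p$ regression for $p\ge2$ with about $n^{(p-2)/(3p-2)}$ solves.

We reduce from the circuit value problem, which is $\mathsf P$-complete. An $\mathsf{NC}$ reduction is one computed by uniform circuits of polynomial size and polylogarithmic depth \cite{ghr}. The classical hardness proofs for linear programming \cite{dlr,serna} describe each gate by inequalities. If these are replaced by polynomial penalties, an error can double at each layer of the circuit, and suppressing it by weights gives an exponential condition number. Fingerprints avoid this growth. They appear in the space-bounded interactive proofs of Fortnow and Lund \cite{fortnowlund}. The closest earlier work is by Kalai, Raz and Regev \cite{krr}. They use no-signaling proofs to show hardness of approximating linear programs with preprocessing, through reductions of quasi-polynomial size. Our reduction must do without inequality constraints, and it must have polynomial size.

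We borrow several ideas. Our certificates are Nullstellensatz proofs of the kind that describe reversible pebbling \cite{pebbling}, with small errors allowed, as in \cite{goos}. Our digests build on hash trees \cite{wegman,merkle} and memory checking \cite{blum}. Reusing a seed is a theme of space-bounded derandomization \cite{razreingold}. The second digest uses induced matchings in the sense of Ruzsa and Szemer\'edi \cite{rs}.

\section{Encoding a Circuit in a Convex Objective}
\label{sec:main}

Fix a rational $p>2$ and an odd integer $q$ with
\begin{align}
q\,(p/2-1)\ge p+1 .
\label{eq:q}
\end{align}
For $p=4$ one can take $q=5$. Constants depend only on $p$, and logarithms are binary. Fix a Boolean circuit with $S$ gates, each of which is a constant or has at most two inputs. Its output gate is called $\out$ and has value $o\in\{0,1\}$. We may assume that $S$ is large. An object is \emph{known} if the reduction can write it down without evaluating the circuit.

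We will write a polynomial identity saying that any description of the computation must have the correct output. Such an identity gives a regression problem. Its size is exponential in the number of random bits used and in the number of bits that one term refers to. Most of the work goes into making both numbers $\Ocal(\log S)$.

\subsection{Certificates}

The \emph{seed} is a uniformly random $r\in\{0,1\}^\sigma$. For a set $Z$ of positions, $r_Z$ and $r_{\bar Z}$ are the parts of $r$ inside and outside $Z$. A \emph{cell} is a named function $v:\{0,1\}^\sigma\to\Fbb_2$, whose values need not be known. Each gate is a cell, namely the constant function equal to its value. For a set $U$ of cells, $U(r)\in\Fbb_2^U$ lists their values. When the seed is lengthened, existing objects ignore the new bits.

Each cell has a formal variable $X_v$, read as ``$v$ is described correctly''. We work with real polynomials modulo $X_v^2=X_v$, so the monomials $X_U=\prod_{v\in U}X_v$ form a basis. We abbreviate
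\begin{align}
[U\Rightarrow V]=X_U(1-X_V).
\end{align}
If $F$ involves only cells of $U$ and $a\in\Fbb_2^U$, let $F[r,a]$ be the value of $F$ when $X_v=1$ for $a_v=v(r)$ and $X_v=0$ otherwise.

\begin{definition}[Axiom]
An axiom is a known integer polynomial $F$ in a set $U$ of cells, its core, together with a known set $Z$ of active seed positions and a known label $\ell(r,a)$ for each seed $r$ and each $a\in\Fbb_2^U$. The special label $\bot$ means that the pair is discarded. We require that the true label $\ell(r,U(r))$ is never $\bot$ and does not depend on $r_Z$. The cost of the axiom is
\begin{align}
\max_{r_{\bar Z}}\Bigg(\sum_{l\ne\bot}\Big(\Ebb_{r_Z}\sum_{a:\,\ell(r,a)=l}F[r,a]^2\Big)^{p/2}\Bigg)^{1/p}.
\label{eq:cost}
\end{align}
\end{definition}

\begin{definition}[Certificate]
A certificate for a polynomial $G$ is a known identity $G=\sum_j\pm F_jX_{W_j}$. Each $F_j$ is a nonzero axiom with core $U_j$, and each $W_j$ is an arbitrary set of cells. Its size is the sum of the absolute values of the coefficients of all the $F_j$. Its load is $\max_j|U_j\cup W_j|$, its core size is $\max_j|U_j|$, and its cost is the largest cost of an $F_j$.
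\end{definition}

The cells of $W_j$ may depend on the active positions of $F_j$ in any way. This freedom is what later allows the seed to be reused. Certificates can be added, negated and multiplied by monomials. We now give two kinds of axioms and two further rules.

\medskip\noindent\emph{Exact axioms.}
Suppose that $V(r)=\varphi(r,U(r))$ for all $r$, with $\varphi$ known. Take the core $U\cup V$ and no active positions. Discard $(r,a)$ when $a_V\ne\varphi(r,a_U)$, and give all other pairs one label. Then $[U\Rightarrow V]$ is an axiom of cost $0$.

\medskip\noindent\emph{Hash axioms.}
Let $\Fbb$ be the field with $2^\lambda$ elements, and let $s\in\Fbb^q$ be a part of the seed. Let $U=(u_0,\dots,u_q)$ consist of $q+1$ groups of $\lambda$ cells that do not depend on $s$, each group read as an element of $\Fbb$. Define new cells $V=(v_1,\dots,v_q)$ by
\begin{align}
v_i=u_i+s_iu_0 .
\label{eq:hash}
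\end{align}
Make $s$ active. Label $(r,a)$ by $a_U$ if $a$ satisfies \eqref{eq:hash}, and discard it otherwise. A wrong value of $a_U$ produces the true $V$ with probability at most $2^{-q\lambda}$. By \eqref{eq:q}, $[V\Rightarrow U]$ is therefore an axiom of cost at most
\begin{align}
\big(2^{(q+1)\lambda}\,2^{-q\lambda p/2}\big)^{1/p}\le2^{-\lambda}.
\end{align}
This estimate needs $p>2$. At $p=2$ the left side exceeds $1$ for every $q$.

\medskip\noindent\emph{Chaining.}
Suppose we have certificates for $[U_i\Rightarrow V_i]$, $1\le i\le m$, where $U_i\subseteq Y_{i-1}$ and $Y_i=U\cup V_1\cup\dots\cup V_i$. Multiplying the $i$-th by $X_{Y_{i-1}}$ and summing gives $X_U-X_{Y_m}$. For any $V\subseteq Y_m$, a further multiplication by $1-X_V$ gives $[U\Rightarrow V]$. The size is at most twice the sum of the sizes, and the load exceeds the largest load by at most $|Y_m|$. No new axioms are used.

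\medskip\noindent\emph{Products.}
Let $F_1,\dots,F_m$ be axioms with disjoint active sets. Suppose that neither the core cells nor the label function of any $F_i$ depends on the active positions of the others. Give $F=\prod_iF_i$ the union of the cores, the union $Z$ of the active sets, and the tuple of labels, replaced by $\bot$ if any entry is $\bot$. Its true label does not depend on $r_Z$. An assignment to the union of the cores is determined by its restrictions, so
\begin{align}
\Ebb_{r_Z}\sum_{a:\,\ell(r,a)=(l_1,\dots,l_m)}F[r,a]^2
\le\Ebb_{r_Z}\prod_i\ \sum_{a_i:\,\ell_i(r,a_i)=l_i}F_i[r,a_i]^2 .
\end{align}
For fixed $r_{\bar Z}$ the factors on the right are independent. Raising to the power $p/2$ and summing over labels shows that the cost of $F$ is at most the product of the costs. Expanding a product of certificates term by term now gives the following.

\begin{lemma}[Products]
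\label{lem:product}
Let $Z_1,\dots,Z_m$ be disjoint sets of seed positions. For each $i$, let $G_i$ have a certificate whose active sets lie in $Z_i$, and whose core cells and label functions do not depend on $r_{Z_j}$ for $j\ne i$. Then $\prod_iG_i$ has a certificate whose size and cost are at most the products of the given ones, and whose load and core size are at most the sums.
\end{lemma}

\subsection{From a certificate to a regression problem}

Let $w$ be a multiple of $4$. Suppose that
\begin{align}
1-X_{\out}=\sum_j\pm F_jX_{W_j},\qquad F_j=\sum_{I\subseteq U_j}c_{j,I}X_I,
\label{eq:cert}
\end{align}
is a certificate with seed length and load $\Ocal(w)$, size at most $2^{w/4}$, and cost at most $2^{-w}$. For every monomial $X_V$ occurring in \eqref{eq:cert}, introduce real unknowns $y_V(r,a)$, one for each seed $r$ and each $a\in\Fbb_2^V$. Fix the values
\begin{align}
y_\emptyset(r)=1,\qquad y_{\{\out\}}(r,0)=0 .
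\label{eq:boundary}
\end{align}
Put $V_j=U_j\cup W_j$, and for $a\in\Fbb_2^{V_j}$ define
\begin{align}
\rho_j(r,a)&=\sum_Ic_{j,I}\;y_{I\cup W_j}(r,a_{I\cup W_j}),\\
N_j(y)^p&=\Ebb_{r_{\bar Z_j}}\sum_{l\ne\bot}\Big(\Ebb_{r_{Z_j}}\sum_{a:\,\ell_j(r,a_{U_j})=l}\rho_j(r,a)^2\Big)^{p/2}.
\end{align}
Here $Z_j$ and $\ell_j$ are the active set and the label function of $F_j$. Let $N=(\sum_jN_j^p)^{1/p}$. There are at most $2^{w/4}$ terms.

Suppose first that $o=1$. Let $y^*_V(r,a)$ be $1$ if $a=V(r)$ and $0$ otherwise. This agrees with \eqref{eq:boundary}. Then $\rho_j(r,a)$ equals $F_j[r,a_{U_j}]$ if $a_{W_j}=W_j(r)$, and is zero otherwise. For each $r$ and $a_{U_j}$ at most one $a$ contributes. Thus $N_j(y^*)$ is at most the cost of $F_j$, and $N(y^*)\le2^{-3w/4}$.

Suppose next that $o=0$, and let $y$ be arbitrary. Apply to \eqref{eq:cert} the linear functional $X_V\mapsto\Ebb_r\,y_V(r,V(r))$. By \eqref{eq:boundary},
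\begin{align}
1=\sum_j\pm\,\Ebb_r\,\rho_j(r,V_j(r)).
\end{align}
For fixed $r_{\bar Z_j}$, all the pairs $(r,V_j(r))$ carry the same label. Keep only this label and these pairs in the definition of $N_j$. The Cauchy--Schwarz and Jensen inequalities then give $|\Ebb_r\,\rho_j(r,V_j(r))|\le N_j(y)$. Hence $N(y)\ge2^{-w/4}$.

Finally, $N^p$ is a weighted sum of $2^{\Ocal(w)}$ terms $\|\rho\|^p$. Each $\rho$ is a vector of $2^{\Ocal(w)}$ affine functions of $y$ with integer coefficients. Lemma~\ref{lem:signs} replaces each Euclidean norm by an $\ell_p$ norm. We round the resulting row weights up to powers of two and multiply them by $2^{w/4}$. This gives $A$ and $\bbf$ with $2^{w/4}N(y)\le\|Ay-\bbf\|_p\le\Ocal(2^{w/4})N(y)$. We have proved the following.

\begin{lemma}[Regression instance]
\label{lem:regression}
A certificate as in \eqref{eq:cert}, with the stated parameters, yields a known matrix $A$ and vector $\bbf$ of dimensions $2^{\Ocal(w)}$, with dyadic entries of $\Ocal(w)$ bits. If $o=1$, some $0/1$ vector $y^*$ satisfies $\|Ay^*-\bbf\|_p\le\epsilon$, where $\epsilon=\Theta(2^{-w/2})$. If $o=0$, every real $y$ satisfies $\|Ay-\bbf\|_p\ge1$.
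\end{lemma}

\subsection{Lowering the load with digests}

Chaining the exact axioms of the gates gives a certificate for $1-X_\out$ of cost $0$, but its load can be as large as $S$. We will replace its long monomials by short ones.

\begin{definition}[Digest]
A digest of capacity $m$ on a set $Z$ of seed positions, its zone, is a known family of linear maps $D_r:\Fbb_2^m\to\Fbb_2^{m'}$, depending only on $r_Z$, with the following property. Let $W$ be a list of at most $m$ cells that do not depend on $r_Z$, padded with zero cells, and let $\widehat W$ consist of the new cells $D_r(W(r))$. Then $[\widehat W\Rightarrow v]$ has a certificate for each $v\in W$. The cells of this certificate are functions of $W(r)$ and $r_Z$, its label functions depend on the seed only through $r_Z$, and its active sets lie in $Z$.
\end{definition}

The size, load, core size and cost of a digest are bounds on those of its certificates. We take the load to be at least $m'$.

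Consider a certificate \eqref{eq:cert}, now with arbitrary size $L$ and load $d$, and with core size at most $\omega$, where $\omega\ge3$. Suppose that its cells are divided into $\nu$ \emph{classes}. Suppose also that each class has a digest of capacity at least $d$, size $L'$, load $d'$ and core size at most $\omega$, on a zone on which the cells of that class do not depend. The zones may overlap, and one class may depend on the zone of another. For a set $V$ of at most $d$ cells, let $\widehat V$ be the union of the digests of its nonempty parts in the various classes. Thus $|\widehat V|\le\nu d'$ and $\widehat\emptyset=\emptyset$. Write $G\sim G'$ when we have a certificate for $G-G'$. We claim that
\begin{align}
X_{\widehat{I\cup W}}\ \sim\ X_I\,X_{\widehat W}\qquad\text{whenever }|I|\le\omega\text{ and }|I\cup W|\le d .
\label{eq:convert}
\end{align}

Put $Y=\widehat{I\cup W}$ and $Y'=I\cup\widehat W$. For each $v\in I\cup W$, the digests provide $[Y\Rightarrow v]$ and $[Y'\Rightarrow v]$; the latter is zero if $v\in I$. A digest cell $u\in Y\cup Y'$ is a sum $\sum_{i=1}^m\kappa_i(r)v_i$ with known coefficients, where $m\le d$ and the $v_i\in I\cup W$ lie in one class. Introduce its partial sums $u_0=0,u_1,\dots,u_m=u$ as cells. Given $v_i$ and the seed, each of $u_{i-1}$ and $u_i$ determines the other. Therefore
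\begin{align}
X_YX_{u_{i-1}}\sim X_YX_{u_{i-1}}X_{v_i}\sim X_YX_{u_{i-1}}X_{v_i}X_{u_i}\sim X_YX_{v_i}X_{u_i}\sim X_YX_{u_i}.
\end{align}
The outer steps use the digest, and the inner steps use exact axioms. Also $X_Y\sim X_YX_{u_0}$, since $u_0$ is known. Summing over $i$ gives $[Y\Rightarrow u]$, and $[Y'\Rightarrow u]$ is obtained in the same way. Chaining now gives $X_Y\sim X_YX_{Y'}\sim X_{Y'}$, which is \eqref{eq:convert}. Its certificate has load at most $d^+=\Ocal(\omega+\nu d')$ and size $\Ocal(L'dd^+)$.

Apply the linear map $X_V\mapsto X_{\widehat V}$ to \eqref{eq:cert}, and then use \eqref{eq:convert} on each monomial:
\begin{align}
1-X_\out\ \sim\ 1-X_{\widehat{\{\out\}}}=\sum_j\pm\sum_Ic_{j,I}X_{\widehat{I\cup W_j}}\ \sim\ \sum_j\pm F_jX_{\widehat{W_j}} .
\end{align}
The last expression is itself a sum of axioms times monomials. We summarize the outcome.

\begin{lemma}[Substitution]
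\label{lem:subst}
In the situation above, $1-X_\out$ has a certificate of load at most $d^+=\Ocal(\omega+\nu d')$, size $\Ocal(LL'dd^+)$ and core size at most $\omega$. Its cost is at most the largest cost of the old certificate and the digests. Each new cell belongs to a digest or one of its certificates, or is a partial sum of a digest cell.
\end{lemma}

\subsection{Two digests}

The first digest reduces the load by a fixed power. It has integer parameters $k,\lambda\ge1$ and is built in three stages.

\medskip\noindent\emph{Compressing a block.}
Fix $g$ with $(1+1/q)^g\ge2^{13}$. A \emph{block} has $B=(q+1)^g\lambda$ bits. Divide it into groups of $q+1$ field elements, and apply \eqref{eq:hash} to every group with the same $s$. Do this $g$ times in all, with a new $s$ each time. The result is a \emph{piece} of $q^g\lambda\le B/2^{13}$ bits. The $gq\lambda$ seed bits used form a \emph{key}. If the block does not depend on the key, then chaining the hash axioms gives $[\text{piece}\Rightarrow\text{block}]$. This certificate has size $\Ocal(1)$, load $\Ocal(\lambda)$ and cost at most $2^{-\lambda}$.

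\medskip\noindent\emph{Spreading a word.}
A \emph{word} $z$ has $kB/2$ bits. By Lemma~\ref{lem:code}, encode it linearly as blocks $e_1,\dots,e_{2k}$, any $k$ of which determine $z$. Take $2k$ disjoint keys on which $z$ does not depend, and compress $e_i$ to a piece $t_i$ with the $i$-th key. Writing $t$ for all the pieces together, we have
\begin{align}
[t\Rightarrow z]=\sum_{I\subseteq\{1,\dots,2k\}}X_t\,(1-X_z)\prod_{i\in I}(1-X_{e_i})\prod_{i\notin I}X_{e_i}.
\label{eq:spread}
\end{align}
If $|I|\le k$, the summand is a multiple of the exact axiom $[(e_i)_{i\notin I}\Rightarrow z]$. If $|I|>k$, it is a multiple of $\prod_{i\in I}[t_i\Rightarrow e_i]$, to which Lemma~\ref{lem:product} applies. So \eqref{eq:spread} has a certificate of size $2^{\Ocal(k)}$, load $\Ocal(k\lambda)$ and cost at most $2^{-k\lambda}$. The cost benefits from many keys, although each piece depends on only one key more than $z$ does.

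\medskip\noindent\emph{The tree.}
The zone consists of $3k$ keys. Take a tree of height $k$ in which every internal node has $2^{12}$ children. A node at height $i$ holds one word $z_\tau$ for each set $\tau$ of $i$ keys. This word will depend only on the stored cells and on the keys in $\tau$. Each leaf holds one word of the stored list.

To form a parent, spread every word $z_\tau$ of every child, using the first $2k$ keys outside $\tau$. Place the piece made with key $x$ in the parent's word indexed by $\tau\cup\{x\}$. A word of the parent receives at most $2^{12}k$ pieces, hence at most $kB/2$ bits, and is padded with zero cells. The digest is the content of the root. For each seed it is linear in the stored list.

Every word is implied by its parent node through \eqref{eq:spread}. A path from the root to a leaf contains at most $(k+1)2^{3k}$ words. Chaining along the path to the leaf that holds a given cell proves the following.

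\begin{lemma}[Tree digest]
\label{lem:tree}
There is an integer $C\ge3$ such that, for all $k,\lambda\ge1$, any zone of $Ck\lambda$ bits carries a digest of capacity $2^{12k}k\lambda$, load $C2^{4k}\lambda$, core size $Ck\lambda$, size $2^{Ck}$ and cost $2^{-k\lambda}$.
\end{lemma}

The second digest stores much less. Its advantage is that its load is only a constant multiple of the logarithm of its inverse cost.

Let $w=\lambda^2$ be large, and let $\Fbb$ have $2^\lambda$ elements. Let $h$ be the least integer with $2^{h-1}\ge(q+1)\lambda$, so that $\frac12\log w\le h\le\lambda$. Assign distinct points $\zeta_x\in\Fbb$ to the vertices $x\in\{0,1\}^h$. The zone holds one element $s_x\in\Fbb$ for each vertex. Read the stored list as $h$ polynomials $z_1,\dots,z_h$ over $\Fbb$ of degree less than $\lambda$, each taking $w$ bits. Let $x^{(i)}$ be $x$ with its $i$-th bit flipped. The digest is
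\begin{align}
t_x=\sum_{i=1}^hs_{x^{(i)}}\,z_i(\zeta_x),\qquad x\in\{0,1\}^h .
\end{align}

To recover $z_j$, use the cells $t'=(t_x)_{x_j=0}$ and make the elements $(s_x)_{x_j=1}$ active. For $x_j=0$, only the term $i=j$ of $t_x$ contains an active element, and different $x$ use different ones. Give an assignment $(\tilde t,\tilde z)$ to the core $(t',z_j)$ the label
\begin{align}
\Big(\tilde z,\ \big(\tilde t_x-s_{x^{(j)}}\tilde z(\zeta_x)\big)_{x_j=0}\Big).
\end{align}
The true label does not depend on the active elements, so $[t'\Rightarrow z_j]$ is an axiom.

Only assignments with $\tilde t$ correct and $\tilde z\ne z_j$ contribute to its cost. For such a $\tilde z$, the polynomial $\tilde z-z_j$ is nonzero at no fewer than $2^{h-1}-\lambda\ge q\lambda$ of the points used. The second part of the label is then uniform on a set of at least $2^{qw}$ values. The sum in \eqref{eq:cost} is therefore at most $2^w\,2^{-qw(p/2-1)}\le2^{-pw}$. For a cell $v$ of $z_j$, multiplying the axiom by $X_t(1-X_v)$ gives $[t\Rightarrow v]$.

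\begin{lemma}[Hypercube digest]
\label{lem:cube}
For every large square $w$, a zone of $\Ocal(w)$ bits carries a digest of capacity $\frac12w\log w$, load and core size $\Ocal(w)$, size $\Ocal(1)$ and cost $2^{-w}$.
\end{lemma}

\subsection{Reusing the seed}

Each use of Lemma~\ref{lem:tree} at cost $2^{-w}$ needs $\Theta(w)$ seed bits, and we must use it about $\log w$ times. Fresh bits for every use would make the final instance superpolynomial. Instead, all the uses will draw on one pool.

Let $k\le w$ be large powers of two. Start from a certificate for $1-X_\out$ with load at most $2^{10k}w$, core size at most $Cw$ and cost at most $2^{-w}$. Add a pool of $5Cw$ new seed bits. For $j\ge0$ put
\begin{align}
k_j=k/2^j,\qquad c_j=2^{\lfloor j/2\rfloor},\qquad \lambda_j=w/(c_jk_j).
\end{align}
Let $J$ be the last index with $k_J\ge\log^2k$. For $j\le J$ these numbers are positive integers and $j^2\le k_j$. Moreover,
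\begin{align}
\sum_j1/c_j\le4,\qquad\sum_jc_jk_j\le3k .
\label{eq:sums}
\end{align}
We perform rounds $j=0,\dots,J$. In round $j$ the pool is cut into $5c_j$ consecutive intervals of length $Cw/c_j=Ck_j\lambda_j$. Each of these partitions refines the preceding one. At the start of round $j$ we maintain three conditions.
\begin{enumerate}
\item The load is at most $2^{10k_j}w$, the core size is at most $Cw$, and the cost is at most $2^{-w}$.
\item The cells form at most $c_0\cdots c_{j-1}\le2^{j^2/4}\le2^{k_j/4}$ classes.
\item Each class is assigned one interval from each earlier round, and its cells depend on no other part of the pool.
\end{enumerate}
These hold for $j=0$ with a single class.

By \eqref{eq:sums}, the intervals assigned to a class cover at most $4Cw$ bits. Hence at least $c_j$ intervals of round $j$ avoid them. Choose $c_j$ such intervals, and put on each the tree digest with parameters $k_j,\lambda_j$. The digest for the class is the concatenation of these copies, all applied to the same list $W$. If $\widehat W_i$ is the output of the $i$-th copy, then
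\begin{align}
\prod_{i=1}^{c_j}[\widehat W_i\Rightarrow v]=\Big[\bigcup_i\widehat W_i\Rightarrow v\Big],
\end{align}
because $1-X_v$ is idempotent. By Lemma~\ref{lem:product}, the concatenation has cost $2^{-w}$, core size $Cw$, load at most $C2^{4k_j}w$ and size $2^{Cc_jk_j}$. Its capacity is $2^{12k_j}w/c_j\ge2^{10k_j}w$.

Lemma~\ref{lem:subst} therefore applies. It gives load
\begin{align}
\Ocal\big(2^{k_j/4}\,2^{4k_j}w\big)\le2^{5k_j}w=2^{10k_{j+1}}w,
\end{align}
since $k$ is large. Every new cell, including every partial sum, is a function of the cells of one old class and of just one of its $c_j$ chosen intervals. Divide the new cells into classes accordingly. Put each surviving old cell in any class that descends from its own. This restores the three conditions.

Round $j$ multiplies the size by $\Ocal(2^{Cc_jk_j+15k_j}w^2)$. There are at most $1+\log k$ rounds, and $k_J<2\log^2k$. With \eqref{eq:sums} we obtain the following.

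\begin{lemma}[Load reduction]
\label{lem:phase}
Let $k\le w$ be sufficiently large powers of two. A certificate for $1-X_\out$ with load at most $2^{10k}w$, core size at most $Cw$ and cost at most $2^{-w}$ can be turned into one with load at most $2^{10\log^2k}w$ and the same bounds on core size and cost. The seed grows by $5Cw$ bits, and the size grows by a factor $2^{\Ocal(k)}w^{\Ocal(\log k)}$.
\end{lemma}

\subsection{The reduction}

Let $w$ be the least power of four that is at least $C'\log S$. The constant $C'\ge2$ is chosen below.

\begin{method}[From a circuit to $\ell_p$ regression]
\label{alg:reduction}
\end{method}
\begin{enumerate}
\item Chain the exact axioms of the gates in topological order. This gives a certificate for $[\emptyset\Rightarrow\out]=1-X_\out$ of size at most $4S$, load at most $S$, core size at most $3$ and cost $0$.

\item Let $k^{(1)}$ be the least power of two that is at least $\log S$. Let $k^{(i+1)}$ be the least power of two that is at least $\log^2k^{(i)}$. Apply Lemma~\ref{lem:phase} three times, with $k=k^{(1)},k^{(2)},k^{(3)}$. Since $k^{(4)}=\Ocal((\log\log\log w)^2)$, the load is now at most $2^{10k^{(4)}}w\le\frac12w\log w$ for large $S$.

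\item Apply Lemma~\ref{lem:subst} with one class and the hypercube digest, on new seed bits. The load and the seed length are now $\Ocal(w)$, and the cost is at most $2^{-w}$. The size is at most $S^{C''}w^{\Ocal(\log w)}$, where $C''$ does not depend on $C'$. Choosing $C'\ge5C''$ makes the size at most $2^{w/4}$ for large $S$.

\item Output the pair $(A,\bbf)$ of Lemma~\ref{lem:regression}. Its dimensions are $2^{\Ocal(w)}=S^{\Ocal(1)}$.
\end{enumerate}

This is an $\mathsf{NC}$ reduction. Every intermediate certificate has polynomial size and load. Seeds and cores have $\Ocal(\log S)$ bits, so label functions can be stored as tables. The fields and codes are found by parallel search through $2^{\Ocal(w)}$ cases. For each seed, the coefficients of a digest are entries of a product of $\Ocal(w)$ known binary matrices of polynomial dimension. One substitution replaces all terms, in parallel, by the explicit expressions above, and there are $\Ocal(\log w)$ substitutions. The values of the cells enter only the analysis.

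Let $A$ have $m$ rows and $m'$ columns. We have $m'\ge2^w$, because there is an unknown $y_{\{\out\}}(r,1)$ for each seed. Let $R\ge(m'+1)/\epsilon$ be a power of two, of magnitude $2^{\Ocal(w)}$, that clears all denominators. The minimum of
\begin{align}
\big\|\big(R(Ay-\bbf),\ y\big)\big\|_p
\label{eq:primal}
\end{align}
is at most $2R\epsilon$ if $o=1$ and at least $R$ if $o=0$.

Exponents below $2$ follow by duality. Let $p'=p/(p-1)$, and consider
\begin{align}
\Psi(x)=\big\|\big(x,\ RA^Tx,\ R(\bbf^Tx-1)\big)\big\|_{p'} .
\label{eq:dual}
\end{align}
If $o=0$, then $\bbf$ has $\ell_p$ distance at least $1$ from the range of $A$. So some $x$ satisfies $A^Tx=0$, $\bbf^Tx=1$ and $\|x\|_{p'}\le1$, and $\min\Psi\le1$. If $o=1$, then for every $x$,
\begin{align}
1=(1-\bbf^Tx)+(\bbf-Ay^*)^Tx+(y^*)^TA^Tx\le\Big(\frac1R+\epsilon+\frac{m'}R\Big)\Psi(x)\le2\epsilon\,\Psi(x).
\end{align}
In both problems the two cases differ by a factor $\Omega(2^{w/2})$. The matrices in \eqref{eq:primal} and \eqref{eq:dual} have $2^{\Theta(w)}$ rows and contain an identity block. This proves our first theorem.

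\begin{theorem}[$\ell_p$ regression]
\label{thm:lp}
For every fixed rational $p\in(1,\infty)$ with $p\ne2$ there is $c>0$ for which the following problem is $\mathsf P$-hard under $\mathsf{NC}$ reductions. Given an integer matrix $A$ with $n$ rows and an integer vector $\bbf$, approximate $\min_y\|Ay-\bbf\|_p$ within a factor $n^c$. This holds even when all entries are polynomially bounded in $n$ and $A^TA\succeq I$, so that $A$ has polynomial condition number.
\end{theorem}

We now return to gradient descent. Run Algorithm~\ref{alg:reduction} with $p=4$ and $S$ so large that $\epsilon\le10^{-5}$. Put $\Gamma=100(m+m')$ and $\Lambda=10^{16}$. For $\xi,\theta\in\Rbb$, $u\in\Rbb^{m'}$ and $z\in\Rbb^m$, define
\begin{align}
\tilde f(\xi,\theta,u,z)=(\xi-1)^2+(\theta-1)^2+\|u\|^2+\|z\|^2
+\Lambda\|\Gamma z-\Gamma Au+\theta\bbf\|^2+\Lambda\|\Gamma z\|_4^4 .
\end{align}
Its Hessian is at least $2I$ everywhere, and its minimizer has $\xi=1$.

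If $o=1$, the point $(1,1,y^*/\Gamma,(Ay^*-\bbf)/\Gamma)$ has value at most $2\cdot10^{-4}$. So the minimizer is within $0.02$ of $(1,1,0,0)$.

If $o=0$, the minimum is at most $\tilde f(1,0,0,0)=1$. At the minimizer, Lemma~\ref{lem:regression} and homogeneity give
\begin{align}
|\theta|\le\|\Gamma Au-\theta\bbf\|_4\le\Lambda^{-1/2}+\Lambda^{-1/4}\le2\cdot10^{-4}.
\end{align}
The bound $\tilde f\le1$ also gives $\theta^2+\|u\|^2+\|z\|^2\le2\theta$. So the minimizer is within $0.02$ of $(1,0,0,0)$.

Set $n=m+m'+2$ and $f(\xbf)=\tilde f(16\xbf)/H$. Here $H=n^{\Ocal(1)}$ is a power of two large enough that $|f|\le1/2$ and $\nabla^2f\preceq I$ on $\mathcal D$. Then $f$ is well conditioned with $\mu=512/H$. By \eqref{eq:contract}, $16\|\xbf_T-\xbf^*\|\le6e^{-5}<0.05$ once $T\ge5/(\eta\mu)$. We arrive at the main result.

\begin{theorem}[Convex quartic gradient descent]
\label{thm:gd}
There is an $\mathsf{NC}$ reduction that maps a Boolean circuit with output $o$ to the monomial list of a well-conditioned polynomial
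\begin{align}
f(\xbf)=Q(\xbf)+\gamma\sum_{i\in\mathcal I}x_i^4 ,
\end{align}
where $Q$ is a convex quadratic, $\gamma>0$ and $\mathcal I\subseteq\{1,\dots,n\}$, with the following property. For all $\|\xbf_0\|\le1/4$, $0<\eta\le1$ and $T\ge5/(\eta\mu)$,
\begin{align}
\big\|16\,\xbf_T-(1,o,0,\dots,0)\big\|\le\tfrac1{10},
\label{eq:readout}
\end{align}
and the same bound holds for $\xbf^*$. In particular, distinguishing $x_2^*\ge1/20$ from $x_2^*\le1/100$ for a well-conditioned convex quartic is a $\mathsf P$-complete promise problem.
\end{theorem}

\section{Discussion}
\label{sec:discussion}

\noindent\textbf{Space and depth of quantum gradient descent.}
We use the standard model of space-bounded quantum computation \cite{fr}. An algorithm with space $s$ has classical read-only access to its input. A classical machine with $\Ocal(s)$ work bits generates a circuit of $2^{\Ocal(s)}$ gates on $\Ocal(s)$ qubits, and intermediate measurements are allowed. The classical memory must be counted, since a controller with polynomial memory could run gradient descent by itself.

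Say that an algorithm \emph{performs gradient descent} if it produces one of the two outputs considered in Ref.~\cite{nghiem}, to constant accuracy. One is the normalized state $\ket{\xbf_T}$, within trace distance $1/10$. The other is a block encoding of $\mathrm{diag}(\xbf_T)$, within operator norm $1/100$.

Either output reveals $o$ through \eqref{eq:readout}. Measuring the state gives the second basis vector with probability at least $0.25$ if $o=1$, and at most $0.12$ if $o=0$. Applying the block encoding to the second basis vector gives a success amplitude of at least $0.046$ if $o=1$, and at most $0.017$ if $o=0$. Constantly many repetitions distinguish the cases. An $\mathsf{NC}$ reduction can be computed in polylogarithmic space, so Theorem~\ref{thm:gd} and Lemma~\ref{lem:watrous} give the following.

\begin{corollary}
\label{cor:quantum}
Suppose that a quantum algorithm performs gradient descent on the polynomials of Theorem~\ref{thm:gd}, with $\xbf_0=0$, $\eta=1$ and $T=\lceil5/\mu\rceil=n^{\Ocal(1)}$.
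\begin{enumerate}
\item If it uses space $\Ocal(\log n)$, then $\mathsf P=\mathsf{NC}$.
\item If it uses space $n^{o(1)}$, then $\mathsf P\subseteq\mathsf{DSPACE}(n^\delta)$ for every $\delta>0$.
\item If it is a uniform circuit family of polynomial size and polylogarithmic depth, then every language in $\mathsf P$ has bounded-error quantum circuits of this kind.
\end{enumerate}
\end{corollary}
For comparison with the second conclusion, Williams' simulation of time $t$ uses space $\Ocal(\sqrt{t\log t})$ \cite{williams}.

\medskip\noindent\textbf{Comparison to Ref.~\cite{nghiem}.}
Our objectives use the domain of that work, and their iterates have norm at most $1/2$, as its amplification step requires. Theorem~\ref{thm:gd} also covers its inverse-polynomial step sizes, with $T$ still polynomial. The corollary does not contradict its qubit count, because generating a circuit of depth exponential in $T$ takes $\Omega(T)$ bits of classical memory. It shows that a polynomial amount of memory, quantum or classical, is needed unless all of $\mathsf P$ has subpolynomial space. The two parts of our objective are easy separately. The quadratic is handled by \cite{tashma}, and a separable function can be treated one coordinate at a time.

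\medskip\noindent\textbf{Comparison to classical regression algorithms.}
The least squares solution is computable in $\mathsf{NC}$, and by comparison of norms it approximates $\ell_p$ regression within $n^{|1/2-1/p|}$. So the polynomial form of the gap in Theorem~\ref{thm:lp} is the right one. The algorithms of \cite{bullins,adil} make polynomially many linear system solves. Suppose that $n^{o(1)}$ rounds sufficed, each consisting of linear solves and other $\mathsf{NC}$ computation on data of polynomial length. Then Theorem~\ref{thm:lp} would give every language in $\mathsf P$ circuits of polynomial size and depth $n^{o(1)}$.

\medskip\noindent\textbf{Limitations and potential improvement.}
The results are worst-case and asymptotic. The exponent of the reduction is very large, so the exponent $c$ is very small. The limits on quantum algorithms are conditional, and they concern runs long enough to converge. They say nothing about a constant or polylogarithmic number of steps. We have proved completeness under $\mathsf{NC}$ reductions and have not tried to implement the reduction in logarithmic space.

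\section{Conclusion}
\label{sec:conclusion}

Given only a classical description, a quantum computer can minimize a well-conditioned convex quadratic in logarithmic space. We have shown that adding fourth powers of the variables makes the problem $\mathsf P$-complete. Unless $\mathsf P=\mathsf{NC}$, this oracle-free saving therefore does not extend to general convex quartics. Among the $\ell_p$ regression problems with rational $1<p<\infty$, least squares is likewise the only one that escapes $\mathsf P$-hardness.

It remains open to find the best exponent in Theorem~\ref{thm:lp}, and to identify restrictions on the coupling $Q$ under which quartic objectives can be minimized in small quantum space. Couplings given by graph Laplacians are a natural first case.

\appendix
\section{Preliminaries}
\label{sec:prelim}

The following facts are standard. We include the short proofs of the first two.

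\begin{lemma}[Linear code]
\label{lem:code}
For even $B>4$ and $k\ge1$, there is an $\Fbb_2$-linear map from $kB/2$ bits to $2k$ blocks of $B$ bits such that any $k$ blocks determine the message. It can be found by checking $2^{\Ocal(kB)}$ cases.
\end{lemma}
To see this, regard the messages as a subspace of the field with $2^{2kB}$ elements, and multiply them by a uniformly random field element. Each nonzero message has a uniform image. The probability that some nonzero message vanishes on some $k$ blocks is at most $2^{kB/2}\,4^k\,2^{-kB}<1$.

\begin{lemma}[Euclidean norm as an $\ell_p$ norm]
\label{lem:signs}
Fix $p\ge2$ and an even integer $t\ge p$. For each $m$ one can construct in $\mathsf{NC}$ a list of $\Ocal(m^t)$ vectors $\chi\in\{\pm1\}^m$, whose length is a power of two, such that
\begin{align}
\|\rho\|\le\big(\Ebb_\chi|\chi^T\rho|^p\big)^{1/p}\le\sqrt t\,\|\rho\|\qquad\text{for all }\rho\in\Rbb^m .
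\end{align}
\end{lemma}
To see this, take all polynomials of degree less than $t$ over the smallest binary field with at least $m$ elements. Evaluate each at $m$ fixed points, and turn the first bit of each value into a sign. These signs are $t$-wise independent. Hence $\Ebb(\chi^T\rho)^2=\|\rho\|^2$ and $\Ebb(\chi^T\rho)^t\le(t-1)!!\,\|\rho\|^t$. Monotonicity of $L_p$ norms gives the claim.

\begin{lemma}[Simulation of quantum space \cite{watrous}; see also \cite{fr}]
\label{lem:watrous}
Let $s(n)\ge\log n$ be space constructible. A promise problem solvable with bounded error in quantum space $\Ocal(s)$ is solvable in deterministic space $\Ocal(s^2)$. If $s=\log n$, it is solvable in $\mathsf{NC}^2$.
\end{lemma}

\end{document}
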